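# Sharp Scale Thresholds for Resolution Transfer in Diffusion Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

DiffFit moves a diffusion transformer to a higher resolution by interpolating its position code and tuning biases and scale factors. We determine how large the query–key scale β must become as the number N of tokens grows. We consider global softmax attention with Lipschitz tokenwise maps, inside a sampler that adds Gaussian noise at each step.

For head dimension h, let $R_h(\beta)=e^\beta/\mathbb E e^{\beta u_1}$, with u uniform on the unit sphere of $\mathbb R^h$. Suppose that the depth is fixed, and that h, the numbers of heads and steps, the Lipschitz constants and the inverse noise levels are $N^{o(1)}$. If $R_h(\beta)\le N^{1-\varepsilon}$, no choice of weights generates a local texture asymptotically better, in per-token Wasserstein distance, than independent tokens do. Conversely, for each local texture and accuracy, one suitably built frozen network succeeds at every resolution once $R_h(\beta)\ge CN$.

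We also obtain two further sharp exponents. For fixed h, allowing polynomially small noise, T sampling steps move the threshold to $T\beta^{(h-1)/2}\approx N$. In the first setting, interpolated position codes impose the additional threshold $\beta\approx N^{1/(2L)}$ at depth L.

## 1. Introduction

Diffusion models [1] with transformer denoisers [2] are expensive to train at high resolution. Xie et al. [3] showed that much of this cost can be avoided. Their method, DiffFit, starts from a 256×256 model, halves the coordinates in its position code, and tunes biases, normalization parameters and scale factors. At 512×512 it matches a model trained at that resolution. In their ablation, the scale factors on queries, keys and values give one of the largest gains.

The analysis in [3] concerns a one-step generator and a linear change of the data at fixed resolution. It leaves a basic question open: *when the resolution grows, what has to change in a diffusion transformer, and by how much?*

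Take a texture in which each token is correlated with its neighbors. A head that reads one neighbor must single it out among N tokens, which suggests that attention must become sharper. A lower bound has to exclude much more than this one strategy. A deep network can choose its keys from the data and relay information through other tokens. The sampler also feeds its output back many times, and may amplify weak signals.

We show that, under the assumptions below, these mechanisms cannot replace the query–key scale. The lower bounds allow every weight to be retrained at every resolution. Our contributions are the following.

1. **A threshold across head dimensions.** At fixed depth, with subpolynomial sizes, Lipschitz constants and inverse noise levels, local textures require $R_h(\beta)\ge N^{1-o(1)}$. Below the threshold, the optimal error is asymptotically that of independent tokens. Above it, a frozen network built for the texture succeeds with only β changing (Theorem 2).
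2. **A trade-off between scale and sampling steps.** For fixed h, the threshold is $T\beta^{(h-1)/2}=N^{1+o(1)}$. The lower bound permits subpolynomial depth and head count, and Lipschitz constants and inverse noise levels up to $\exp(N^{o(1)})$ (Theorem 3).
3. **The cost of position interpolation.** At fixed depth L, with subpolynomial Lipschitz constants and inverse noise levels, interpolation forces $\beta\ge N^{1/(2L)-o(1)}$ at any width. This exponent is optimal for sufficiently wide heads (Theorem 4).

## 2. Related Works

### 2.1. Transformers in Vision

Cordonnier et al. [4] showed that attention can express convolutions. Our constructions use their idea of assigning heads to offsets. Jin et al. [5] proposed a $\sqrt{\log N}$ rescaling of attention for new image sizes, based on a Gaussian model of the tokens.

Critical scales for attention weights are known for specific token models. Chen et al. [6] obtain $\log N$, and Bruno et al. [7] obtain $N^{2/(h-1)}$ for a fixed query and independent keys on the sphere. These are the closest earlier thresholds. Both orders appear as special cases of ours, which concerns the law generated by a deep network with arbitrary weights over many steps.

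Our proofs require short descriptions of attention maps. Related work includes coresets [8], sensitivity sampling [9] and its application to attention [10], polynomial approximation [11], and sharp exponents for the approximate rank of an attention matrix [12]. We prove the versions that we need. The cell construction in Lemma 8 follows the idea of Dudley's approximation of convex bodies [13], and uses the log-Laplace transform behind the entropic barrier [14].

### 2.2. Diffusion Models

Eldan [15] and Austin [16] showed that Gibbs measures with gradients of low complexity are close to mixtures of product measures. We prove a decomposition of this kind for sampler trajectories, whose drift need not be a gradient. As in convergence analyses such as [17], we compare path laws in relative entropy, so errors add over steps. We know of no earlier sharp scale threshold for the law generated by a diffusion transformer.

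### 2.3. Parameter-efficient Fine-tuning

BitFit [18] tunes biases, and DiffFit [3] adds scale factors. Giannou et al. [19] proved that tuning the normalization layers of a random network can reproduce a smaller network. That result has a fixed input size and does not address resolution transfer.

## 3. Methodology

### 3.1. Preliminaries

**Diffusion Models.** Tokens are indexed by $i\in\{0,\dots,n-1\}^2$, with addition modulo n, and $N=n^2$. A *sampler* starts from a standard Gaussian $x^T\in(\mathbb R^{c'})^N$ and iterates
$$x^{t-1}=\mu_t(x^t)+\sigma_t\xi^t,\qquad t=T,\dots,1.$$
The $\xi^t$ are independent standard Gaussians, and the $\sigma_t>0$ are deterministic. Put $S=1+\sum_t\sigma_t^{-2}$. The image X consists of the first c channels of $x^0$, and its law is $Q_n$. Here c is fixed and $c'\ge c$ is arbitrary.

**Diffusion Transformers (DiT).** Let B be the unit ball of $\mathbb R^h$, where $h\ge2$, and let $\beta\ge1$. Keys and values $k_j,v_j\in B$ define an *attention map* on B:
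$$\operatorname{Att}(q)=\sum_j\alpha_j(q)v_j,\qquad \alpha_j(q)=\frac{e^{\beta q\cdot k_j}}{\sum_l e^{\beta q\cdot k_l}}.$$
Each $\mu_t$ has at most L layers of at most H heads.

- For each head, token i computes a query, a key and a value in B. They are functions of $x_i$ and of the attention outputs that this token received in earlier layers. The token then receives $\operatorname{Att}(q_i)$.
- Finally, $\mu_t(x)_i$ is a function of $x_i$ and all outputs received by token i.

These tokenwise functions are measurable and may depend arbitrarily on i, t and n. Each is Λ-Lipschitz in the attention outputs, where $\Lambda\ge2$ and a change of outputs is measured by its largest Euclidean norm over heads and layers.

The sampler is *interpolated* if replacing the index i by j changes each tokenwise function by at most $\Lambda|i-j|/n$. This models a position code evaluated at $i/n$, as in [3].

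**Textures.** A *local texture* is the law $P_n$ of the first c channels U of the output of a fixed convolutional sampler
$$y_i^{t-1}=\Phi_t\big((y^t_{i+a})_{a\in A}\big)+\sigma_t^*\xi_i^t,$$
started from a standard Gaussian. The channel count, the number of steps, the finite window $A\ni0$, the Lipschitz maps $\Phi_t$ and the levels $\sigma_t^*\ge0$ do not depend on n. Collecting each token's noise in one Gaussian vector $\omega_i$ and enlarging A gives the one-step form
$$U_i=\Phi\big((\omega_{i+a})_{a\in A}\big).\tag{1}$$

We measure error by
$$W(P,Q)^2=\inf_{U\sim P,\ X\sim Q}\frac1N\sum_i\mathbb E|U_i-X_i|^2 .$$
A *product law* is one with independent tokens. Write $\tau_n=\inf_\pi W(P_n,\pi)$, where π ranges over product laws.

### 3.2. Parameter-efficient Fine-tuning

DiffFit multiplies queries and keys by trainable diagonal factors. Multiplying both by a scalar γ multiplies β by $\gamma^2$.

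We call a sampler *frozen* if only its query and key scale factors are changed with the resolution. Its other maps and its noise levels stay the same, and its position code comes from a table or formula fixed in advance. The lower bounds do not assume that anything is frozen.

### 3.3. Analysis

For independent uniform unit vectors $u,u'\in\mathbb R^h$, put
$$R_h(\beta)=\big(\mathbb E\,e^{\beta(u\cdot u'-1)}\big)^{-1}.$$
This quantity increases with β. It measures how many tokens one head can tell apart.

**Theorem 1 (informal).** *Let the depth be fixed and let h, H, T, Λ and S be $N^{o(1)}$. If $R_h(\beta)\le N^{1-\varepsilon}$, every sampler has error at least $\tau_n-o(1)$ on a local texture. For each local texture and accuracy, some frozen sampler reaches that accuracy whenever $R_h(\beta)\ge CN$.*

The formal statement is Theorem 2 in the supplementary material. Below the threshold, all attention maps used in one run have an accurate description of $o(N)$ bits. Given that description, each token can approximately compute its own update. The injected noise converts the approximation error into a small relative entropy, so the image is close to a low-entropy mixture of product laws. Revealing $o(N)$ bits barely changes a texture, so such a mixture does no better than one product law.

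## 4. From Low Resolution to High Resolution

**Setup.** If two distinct tokens of a local texture are correlated, then $\tau_n$ stays bounded away from zero. For a scalar Gaussian texture obtained by filtering white noise, with spectral density f,
$$\tau_n^2\longrightarrow\int f-\Big(\int\sqrt f\Big)^2,\tag{2}$$
where the integrals are averages over frequencies. Both facts are proved in Lemma 12. For a 2×2 box filter normalized to unit variance, the limit is $1-64/\pi^4\approx0.34$.

A one-step sampler without attention, with noise level $1/\log N$, can produce any product law up to that noise. The lower bound $\tau_n-o(1)$ is therefore attained.

**Results.** The table lists the thresholds. Each is subject to the assumptions of the indicated theorem.

| Setting | Critical query–key scale | Theorem |
|---|---|---|
| $2\le h\le N^{o(1)}$ | $R_h(\beta)=N^{1+o(1)}$ | 2 |
| $\log N\ll h\le N^{o(1)}$ | $(1+o(1))\log N$ | 2 |
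| Fixed h, $T\le N$ steps | $(N/T)^{2/(h-1)}N^{o(1)}$ | 3 |
| Fixed h and L, interpolated | $N^{\max\{1/(2L),\,2/(h-1)\}+o(1)}$ | 2, 4 |

**A fixed DiT architecture.** Consider a DiT [2] with fixed sampling variances and a positive stabilizer in its layer normalization. Retrain all its parameters at each resolution, subject to a bound $\gamma_N\ge2$ on their absolute values. Suppose that the schedule coefficients and inverse noise levels are at most polynomial in N.

Layer normalization bounds the queries, keys and values, and all tokenwise operations are Lipschitz. The network therefore fits Section 3.1, with $\beta\le\gamma_N^{O(1)}$ and $\Lambda\le(N\gamma_N)^{O(1)}$. If $\gamma_N=N^{o(1)}$, Theorem 3 gives error at least $\tau_n-o(1)$, even with $N^{1-\varepsilon}$ steps. In particular, no polylogarithmic temperature rule carries a fixed DiT to all resolutions.

The same conclusion holds for deterministic sampling with $T=N^{o(1)}$ steps. Unroll the steps into one network of depth LT, for which $\log\Lambda=N^{o(1)}$, and add final noise of level $1/N$. This changes W by $o(1)$.

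## 5. Conclusions and Limitations

Within the class studied here, growth of the query–key scale is necessary for generating texture in subpolynomially many steps. For a suitable backbone, it is also the only change needed.

The thresholds are asymptotic and give no numerical prediction for the step from 256 to 512. The lower bounds do not cover windowed attention, additive relative-position biases, convolutions or learned sampling variances. For a latent model, they describe the latent tokens.

The upper bounds use designed backbones with general tokenwise maps. They do not show that every pretrained checkpoint transfers, or that gradient descent finds the factors. The samplers in Theorems 3(ii) and 4(ii) are not frozen and use auxiliary channels. Their role is to show that the exponents cannot be improved within the class.

# Supplementary Material

## A. More Theoretical Analysis

The lower bounds hold for more than local textures. Call a sequence of targets *admissible* if it is given as finite mixtures $P_n=\sum_\theta p_\theta P_n^\theta$ such that, for a constant K:

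- the label θ has entropy $o(N)$;
- each $P_n^\theta$ is the image of a standard Gaussian vector under a K-Lipschitz map;
- $N^{-1}\sum_i\mathbb E|U_i|^4\le K$ for $U\sim P_n$.

For example, θ may be a quantized image at the pretraining resolution, with $P_n^\theta$ describing its fine detail. Set
$$\tau_n^2=\sum_\theta p_\theta\inf_{\pi\text{ product}}W(P_n^\theta,\pi)^2.$$
By (1), a local texture is admissible with a single label. We say that a sequence of samplers *collapses* if
$$W(P_n,Q_n)\ge\tau_n-o(1)$$
for every admissible target. Throughout, $\varepsilon>0$ is fixed.

**Theorem 2 (scale).**

(i) *Let L be fixed and $h,H,T,\Lambda,S=N^{o(1)}$. If $R_h(\beta)\le N^{1-\varepsilon}$, the samplers collapse.*

(ii) *For every local texture and $\eta>0$ there is a constant C with the following property. For each $h\ge2$, some frozen sampler with $L=1$ satisfies $W(P_n,Q_n)\le\eta$ for all n and β with $R_h(\beta)\ge CN$. Its parameters H, T, Λ and S do not depend on n or h.*

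**Theorem 3 (sampling steps).** *Fix $h\ge2$.*

(i) *Let $L,H,\log\Lambda,\log S\le N^{o(1)}$. If $T\beta^{(h-1)/2}\le N^{1-\varepsilon}$, the samplers collapse.*

(ii) *Let $T\le N$ and $T\beta^{(h-1)/2}\ge N^{1+\varepsilon}$. Every local texture is generated with error $o(1)$ by samplers with at most T steps, $L=1$, $H=O(1)$, $\Lambda=O(\log N)$ and $S\le1+N^3$.*

**Theorem 4 (position interpolation).** *Fix L.*

(i) *Interpolated samplers with $\Lambda,S=N^{o(1)}$ and $\beta\le N^{1/(2L)-\varepsilon}$ collapse, for any h and H.*

(ii) *For every local texture and $\eta>0$ there is a constant C with the following property. If $\beta\ge N^{1/(2L)}$ and $R_h(\beta)\ge CN$, then error $\eta+o(1)$ is attained by interpolated samplers of depth L with $T=2$, $\Lambda=O(1)$, $H=O(\log N)$ and $S=O(\log^2N)$.*

(iii) *For every local texture and $\eta>0$, some frozen sampler with $L=1$, $h=8$ and a sinusoidal code of $i/n$ has error at most η at every resolution. Its diagonal query and key factors have size $O(n)$.*

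### A.1. Notation

We write Ent for entropy and KL for relative entropy, with natural logarithms. For a random array, $\|x\|^2=N^{-1}\sum_i\mathbb E|x_i|^2$. The map $\chi_b$ projects each token onto the ball of radius b. It is 1-Lipschitz and satisfies
$$|x_i-\chi_bx_i|\le|x_i|^2/b.\tag{3}$$
We also apply $\chi_b$ to laws, by pushforward. Constants may change between lines, and $C_h$ depends only on h.

For $0<\delta\le1/4$, let $\mathcal E(\delta)$ be the logarithm of the least number of Borel maps $B\to B$ needed to approximate every attention map with N keys, uniformly within δ. Approximants with values outside B can be projected onto B. Put $D=\log(N\beta/\delta)$.

### A.2. General Auxiliary Results

**Lemma 1 (Talagrand [20]).** *If P is a K-Lipschitz image of a standard Gaussian law, then $W(\nu,P)^2\le2K^2\,\mathrm{KL}(\nu\|P)/N$ for every ν.*

The reference treats the Gaussian itself. For an image, lift ν using the density $d\nu/dP$ and push the resulting coupling forward.

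**Lemma 2 (Marton [21]).** *If π is a product law, then any ν can be coupled with π so that the expected fraction of differing tokens is at most $\sqrt{\mathrm{KL}(\nu\|\pi)/(2N)}$.*

**Lemma 3 (standard estimates [22, 23]).**

(a) *For $r\le1$, the ball B has an r-net of size at most $(3/r)^h$.*

(b) *Suppose $|Z|\le s$ and $\mathbb EZ^2\le s$. An average of M independent copies of Z deviates from its mean by more than $t\in(0,1]$ with probability at most $2e^{-Mt^2/(4s)}$.*

(c) *Let ν be the empirical distribution of a word of length M over k letters. Then M independent draws from ν have empirical distribution ν with probability at least $(M+1)^{-k}$.*

### A.3. Useful Lemmas

**Lemma 4.** *In a softmax average of values in B, changing each logit by at most a and each value by at most $a'$ changes the output by at most $a+a'$. In particular, attention maps are β-Lipschitz, also when fixed offsets are added to the logits.*

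*Proof.* Change the logits along a segment. The derivative of the output is the covariance between the logit change and the value, which has norm at most a by Cauchy–Schwarz. Then change the values. ∎

**Lemma 5.** *For $h\ge2$ and $\beta\ge1$:*

(a) *Every probability measure ν on the unit sphere of $\mathbb R^h$ satisfies $\iint e^{\beta(u\cdot u'-1)}d\nu\,d\nu\ge1/R_h(\beta)$.*

(b) *$R_h(\beta)\le R_{h+1}(\beta)\le7\sqrt\beta\,R_h(\beta)$.*

(c) *$e^{\beta-\beta^2/(2h)}\le R_h(\beta)\le e^\beta$. For fixed h, $R_h(\beta)\asymp\beta^{(h-1)/2}$.*

*Proof.* The kernel in (a) is positive semidefinite, and its integral against the uniform measure $\nu_0$ is the constant $1/R_h(\beta)$. Expanding the nonnegative energy of $\nu-\nu_0$ proves (a). Applying (a) to an equator proves the first part of (b).

A uniform unit vector in $\mathbb R^{h+1}$ has the form $x=(u\cos\phi,\sin\phi)$, with u uniform and independent of $\phi\in[-\pi/2,\pi/2]$. For two independent copies,
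$$1-x\cdot x'\le1-u\cdot u'+(\phi-\phi')^2/2.$$
Divide the range of φ into $\lceil\pi\sqrt\beta\rceil$ equal intervals. The two angles share an interval with probability at least $1/\lceil\pi\sqrt\beta\rceil$. Hence $R_{h+1}\le\sqrt e\,\lceil\pi\sqrt\beta\rceil R_h$, which completes (b).

The moment bound $\mathbb Eu_1^{2r}\le(2r-1)!!/h^r$ gives $1\le\mathbb Ee^{\beta u_1}\le e^{\beta^2/(2h)}$. The last claim follows by integrating near $s=1$ against the density of $u_1$, which is proportional to $(1-s^2)^{(h-3)/2}$. ∎

**Lemma 6.** *For arbitrary keys in B, the numbers $s_j=\max_{q\in B}\alpha_j(q)$ satisfy $s:=\sum_js_j\le R_{h+1}(\beta)$.*

*Proof.* Let $q_j$ attain $s_j$, and put $a_j=(q_j+k_j)/2\in B$. Then $(q_j-q_l)\cdot(k_j-k_l)\le|a_j-a_l|^2$. Applying the arithmetic–geometric mean inequality to the terms $(j,l)$ and $(l,j)$ gives
$$s=\sum_{j,l}s_j\alpha_l(q_j)=\sum_{j,l}s_j^2e^{\beta q_j\cdot(k_l-k_j)}\ge\sum_{j,l}s_js_l\,e^{-\beta|a_j-a_l|^2/2}.$$
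Lifting $a_j$ to the unit vector $(a_j,\sqrt{1-|a_j|^2})$ does not decrease distances. By Lemma 5(a), the last sum is therefore at least $s^2/R_{h+1}(\beta)$. ∎

**Lemma 7.** *$\mathcal E(\delta)\le Ch^3R_{h+1}(\beta)\,\delta^{-2}D^2$, with C absolute.*

*Proof.* Draw J with probabilities $s_j/s$. The vector
$$\frac{s\,\alpha_J(q)}{s_J}\,(v_J,1)$$
has mean $(\operatorname{Att}(q),1)$. Each coordinate is bounded by s and has second moment at most s.

Take a $\delta/(8\beta)$-net of B, and average $M=\lceil Ch^2R_{h+1}(\beta)\delta^{-2}D\rceil$ independent draws. By Lemma 3 and a union bound, some outcome has error at most $\delta/(16\sqrt h)$ in every coordinate at every net point. Dividing the first h coordinates by the last then approximates Att within $\delta/4$ on the net.

This ratio is an attention map on the M sampled pairs, with logit offsets $-\log s_J$. The offsets lie in $[0,\log N]$, since $s_j\ge\alpha_j(0)=1/N$. By Lemma 4, the error on all of B is at most $\delta/2$.

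Round the sampled keys and values to the net, and the offsets to multiples of $\delta/8$. This adds error at most $3\delta/8$. Each rounded triple has at most $e^{ChD}$ possible values, which proves the bound. ∎

For fixed h, the scale β can be polynomial in N. Errors then grow polynomially in each layer, so we need a bound that is polylogarithmic in $1/\delta$.

**Lemma 8.** *For arbitrary keys in B there is a set of at most $C_h\beta^{(h-1)/2}$ centers in $[-\beta,\beta]^h$ with the following property. For each center $w_0$, fix a key $k_*$ maximizing $w_0\cdot k_j$, and put $g_j=w_0\cdot(k_*-k_j)$. Every $w\in[-\beta,\beta]^h$ has a center for which*
$$|(w-w_0)\cdot(k_j-k_*)|\le(g_j+1)/2\qquad\text{for all }j.\tag{4}$$

*Proof.* The claim is trivial if all keys coincide. Otherwise, let $Y_w$ have density proportional to $e^{w\cdot y}$ on their convex hull, with respect to Lebesgue measure on its affine span. Write $\bar y(w)=\mathbb EY_w$.

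*Step 1.* Put $a_h=(32e^2(h+1))^{-2}$, and suppose that
$$z\cdot\big(\bar y(w_0+z)-\bar y(w_0)\big)\le a_h.\tag{5}$$
Write $Y=Y_{w_0}$, $\bar y=\bar y(w_0)$ and $Z=z\cdot(Y-\bar y)$. Convexity of the log-Laplace transform gives $\log\mathbb Ee^Z\le a_h$. Since $\mathbb EZ=0$ and $e^x\ge1+x+x_+^2/2$, we get
$$\mathbb E|Z|=2\,\mathbb EZ_+\le4\sqrt{a_h}.$$
Let $\lambda=1/(h+g_j+1)$. The density of $Y'=(1-\lambda)Y+\lambda k_j$ is at most $(1-\lambda)^{-h}e^{\lambda g_j}\le e^2$ times that of Y. Therefore
$$\lambda|z\cdot(k_j-\bar y)|=|\mathbb E\,z\cdot(Y'-\bar y)|\le4e^2\sqrt{a_h}.$$
Apply this also to $k_*$, whose gap is zero, and add the two bounds:
$$|z\cdot(k_j-k_*)|\le4e^2\sqrt{a_h}\,(2h+g_j+2)\le(g_j+1)/4.\tag{6}$$

*Step 2.* Consider the radii $r=\beta(3/4)^\nu\ge1/(4\sqrt h)$, for integers $\nu\ge0$. On a facet of $[-r,r]^h$, let a prime denote deletion of the constant coordinate, and define
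$$F(w)=w'/r+\bar y(w)'\in[-2,2]^{h-1}.$$
Partition $[-2,2]^{h-1}$ into at most $C_hr^{(h-1)/2}$ sets of diameter at most $\sqrt{a_h/r}$. Choose one center from each nonempty preimage under F.

If $w_0$ and $w_0+z$ lie in the same preimage, the left side of (5) is at most $\frac r4|F(w_0+z)-F(w_0)|^2\le a_h$. So (6) holds. Do this for all facets and radii, and add the center 0. Summing a geometric series gives the stated number of centers.

*Step 3.* If $|w|_\infty<1/(4\sqrt h)$, the center 0 satisfies (4). Otherwise $w=\rho(w_0+z)$, with $\rho\in[3/4,1]$ and $w_0,z$ as in Step 2. Then
$$(w-w_0)\cdot(k_j-k_*)=\rho\,z\cdot(k_j-k_*)+(1-\rho)g_j,$$
and (4) follows from (6). ∎

**Lemma 9.** *$\mathcal E(\delta)\le C_h\beta^{(h-1)/2}D^{h+2}$.*

*Proof.* Put $w=\beta q$, $Z=\sum_je^{w\cdot k_j}$, $V=\sum_je^{w\cdot k_j}v_j$ and $\kappa=\delta/20$. Let $E_p$ be the Taylor polynomial of the exponential, of odd degree $p=O(D)$ chosen so that $eN2^{-p}\le\kappa$. For each center of Lemma 8, define
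$$t_j(w)=e^{w\cdot k_*-g_j}E_p\big((w-w_0)\cdot(k_j-k_*)\big),\qquad Z_0=\sum_jt_j,\qquad V_0=\sum_jt_jv_j.$$
Since p is odd, $E_p(x)\le e^x$ for all real x. Thus $t_j\le e^{w\cdot k_j}$, and *every* center satisfies
$$|V-V_0|\le Z-Z_0.\tag{7}$$
Also $|e^x-E_p(x)|\le2^{-p}e^{2|x|}$. A center satisfying (4) therefore has
$$Z-Z_0\le eN2^{-p}e^{w\cdot k_*}\le\kappa Z.\tag{8}$$

Each of $Z_0$ and $V_0$ equals $e^{w\cdot k_*}$ times a polynomial in w. Round the coefficients so that each polynomial changes by at most κ on $\beta B$. The resulting functions $\tilde Z_0,\tilde V_0$ are within $\kappa Z$ of $Z_0,V_0$. For every center, store the rounded polynomials and a point $\tilde k$ within $\kappa/\beta$ of $k_*$.

Given w, the decoder selects the center that maximizes $e^{w\cdot\tilde k}$ times the stored scalar polynomial. It returns the ratio $\tilde V_0/\tilde Z_0$ of the two stored polynomials. By (8), the selected center has
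$$\tilde Z_0\ge e^{-2\kappa}(1-2\kappa)Z\ge(1-4\kappa)Z.$$
Together with (7), this gives $|Z-\tilde Z_0|\le4\kappa Z$ and $|V-\tilde V_0|\le6\kappa Z$. The output error is at most $10\kappa/(1-4\kappa)\le\delta$.

Each center has at most $(h+1)(p+1)^h$ coefficients, of magnitude at most $N(C_h\beta)^p$. Rounding to multiples of $\kappa/(h(p+1)^h\beta^p)$ suffices. Each coefficient thus takes at most $C_hD^2$ bits, and $\tilde k$ takes at most $C_hD$ bits. Multiply by the number of centers. ∎

The next lemma passes from single heads to the generated law.

**Lemma 10 (decomposition).** *Let $0<\eta\le1$ and $\delta=\eta/(2(\beta\Lambda)^L\sqrt S)$. There are a finite-valued function m of the sampling path and product laws $\pi_m$ such that*
$$\operatorname{Ent}(m)\le TLH\,\mathcal E(\delta),\qquad \mathbb E\,\mathrm{KL}(Q_m\|\pi_m)\le TLH\,\mathcal E(\delta)+\eta^2N/2,$$
*where $Q_m$ is the law of X given m.*

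*Proof.* Fix a smallest δ-cover of the attention maps. For each head at step t, record the first element of the cover that is within δ of its actual attention map. Call this record $m_t$. It is a function of $x^t$, and $m=(m_t)_t$ satisfies the entropy bound.

For a fixed value of m, define $\tilde\mu_t$ by replacing every attention map with its recorded approximation. Then $\tilde\mu_t(x)_i$ depends only on $x_i$ and $m_t$.

Use the actual record at $x^t$, and let $e_l$ be the largest error in an attention output in the first l layers. The query in layer l changes by at most $\Lambda e_{l-1}$, and the actual attention map is β-Lipschitz. Hence $e_l\le\delta+\beta\Lambda e_{l-1}$, with $e_0=0$. It follows that
$$|\mu_t(x^t)_i-\tilde\mu_t(x^t)_i|\le\Lambda e_L\le\eta/\sqrt S.\tag{9}$$

Let p be the density of the true path. For each fixed m, let $\tilde p_m$ be the path density of the sampler with means $\tilde\mu_t$. Under $\tilde p_m$, the token paths are independent.

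Since m is a function of the path, its conditional density given m is $p/\mathbb P(m)$ on the corresponding event. Therefore
$$\begin{aligned}\mathbb E\,\mathrm{KL}\big(p(\cdot\mid m)\,\|\,\tilde p_m\big)&=\operatorname{Ent}(m)+\mathbb E\log\frac{p(x)}{\tilde p_{m(x)}(x)}\\&=\operatorname{Ent}(m)+\sum_t\frac{\mathbb E|\mu_t(x^t)-\tilde\mu_t(x^t)|^2}{2\sigma_t^2}.\end{aligned}$$
The terms linear in $\xi^t$ have mean zero because both means are functions of $x^t$. By (9), the last sum is at most $\eta^2N/2$. Let $\pi_m$ be the law of the image under $\tilde p_m$, and apply the data-processing inequality. ∎

**Lemma 11.** *Let $P_n$ be admissible and $X\sim Q$. Suppose that a finite-valued m and product laws $\pi_m$ make each of $\operatorname{Ent}(\theta)$, $\operatorname{Ent}(m)$ and $\mathbb E\,\mathrm{KL}(Q_m\|\pi_m)$ at most $\zeta N$, where $0<\zeta\le1$. Then*
$$W(P_n,Q)\ge\tau_n-C_K\zeta^{1/8}.$$

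*Proof.* Assume that the distance is finite, and couple U and X optimally. Draw θ from its law given U, and m from its law given X. Let $P_z,Q_z$ be the laws of U and X given $z=(\theta,m)$. Then
$$\mathbb E\,\mathrm{KL}(P_z\|P_n^\theta)=I(U;m\mid\theta)\le\zeta N,$$
$$\mathbb E\,\mathrm{KL}(Q_z\|\pi_m)=I(X;\theta\mid m)+\mathbb E\,\mathrm{KL}(Q_m\|\pi_m)\le2\zeta N.$$
Take root mean squares over z in
$$W(P_n^\theta,\chi_b\pi_m)\le W(P_n^\theta,P_z)+W(P_z,\chi_bQ_z)+W(\chi_bQ_z,\chi_b\pi_m).$$
The left side gives at least $\tau_n$, since $\chi_b\pi_m$ is a product law. The three terms on the right give at most:

- $K\sqrt{2\zeta}$, by Lemma 1;
- $\|U-\chi_bX\|\le\sqrt K/b+W(P_n,Q)$, by (3);
- $2b\zeta^{1/4}$, by Lemma 2 and Jensen's inequality.

Choose $b=\zeta^{-1/8}$. ∎

**Lemma 12.** *If a local texture has $\operatorname{Cov}(U_0,U_a)\ne0$ for some fixed $a\ne0$ and all large n, then $\liminf\tau_n>0$. For a scalar linear filter of white noise, (2) holds.*

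*Proof.* Let X have independent tokens and be coupled with U. Centering both arrays does not increase $d=\|U-X\|$. Average $\mathbb E[U_iU_{i+a}^\top-X_iX_{i+a}^\top]$ over i to obtain
$$|\operatorname{Cov}(U_0,U_a)|\le d\,(2\|U\|+d).$$
The covariance and $\|U\|$ are constant for large n, which proves the first claim.

The second claim is a case of Gelbrich's bound [24]. Write $U=\Sigma^{1/2}\omega$ with ω standard Gaussian. By translation invariance, all diagonal entries of $\Sigma^{1/2}$ have one value s. Then
$$\mathbb E\,U\cdot X\le(\operatorname{tr}\Sigma^{1/2})^{1/2}\,(\mathbb EX^\top\Sigma^{1/2}X)^{1/2}=Ns\|X\|.$$
Hence $d^2\ge\|U\|^2-s^2$, with equality at $X=s\omega$. Finally, $\|U\|^2$ and s are Riemann sums for $\int f$ and $\int\sqrt f$. ∎

For the constructions, suppose that token i has, for each offset a, logits $z_{i,a}(j)$ that depend only on positions. Define its *leak*
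$$\lambda_{i,a}=\sum_{j\ne i+a}e^{z_{i,a}(j)-z_{i,a}(i+a)}.$$

**Lemma 13.** *Suppose that $N^{-1}\sum_i\lambda_{i,a}\le\lambda$ for each $a\in A$. For every $b\ge1$, a one-layer sampler with these logits generates the local texture with error at most $C(1/b+b\sqrt\lambda)$. The constant C depends only on the texture. The sampler has $H,T\le C$, $\Lambda\le Cb$ and $S\le Cb^2$, and its value and output maps do not depend on i or n.*

*Proof.* Use one head for each offset and channel. Its value is that channel of $\chi_bx_j/b$, placed in the first coordinate. Multiplying the outputs by b gives a vector $r_{i,a}$ with
$$|r_{i,a}-\chi_bx_{i+a}|\le2b\min(1,\lambda_{i,a})\le2b\sqrt{\lambda_{i,a}}.\tag{10}$$
Set $\mu_t(x)_i=\Phi_t((r_{i,a})_a)$ and $\sigma_t=\sigma_t^*+1/b$. Run this sampler and the convolutional one with the same Gaussians.

The tokens of $y^t$ have fourth moments bounded uniformly in n. So (3) and (10) give
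$$\|x^{t-1}-y^{t-1}\|\le C\big(\|x^t-y^t\|+1/b+b\sqrt\lambda\big).$$
Iterate over the fixed number of steps. ∎

### A.4. Proof of Theorem 2

**(i)** Use Lemma 10 with $\eta=1/\log N$. By Lemma 11, it suffices to show that $TLH\,\mathcal E(\delta)=o(N)$. Passing to subsequences, we may assume that h is constant or tends to infinity.

If h is constant, Lemma 5(c) gives $\beta^{(h-1)/2}\le C_hN^{1-\varepsilon}$. Hence $D=O(\log N)$, and Lemma 9 gives $\mathcal E(\delta)\le N^{1-\varepsilon+o(1)}$.

If $h\to\infty$, then $R_{h_0}(\beta)\le N$ eventually, for every fixed $h_0$. By Lemma 5(c), this forces $\beta=N^{o(1)}$, and so $1/\delta=N^{o(1)}$. Lemmas 7 and 5(b) again give $\mathcal E(\delta)\le N^{1-\varepsilon+o(1)}$. In both cases $TLH=N^{o(1)}$, which proves (i).

**(ii)** Choose b, and then $\lambda\in(0,1)$, so that the error in Lemma 13 is at most η. Put $C=16/\lambda^2$. Let $\beta_n$ be the least $\beta\ge1$ with $R_h(\beta)\ge CN$.

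Draw independent uniform unit vectors $u_i\in\mathbb R^h$, one for each $i\in\mathbb N_0^2$. Give token j the key $u_j$, and give token i the query $u_{(i+a)\bmod n}$ for offset a. At scale $\beta_n$, the average leak is
$$Y_n=\frac1N\sum_{j\ne l}e^{\beta_n(u_j\cdot u_l-1)}.$$
Its mean is at most $1/C\le\lambda/2$. By rotation invariance, the terms for distinct unordered pairs are uncorrelated. They lie in $[0,1]$, so
$$\operatorname{Var}Y_n\le2/R_h(\beta_n)\le2/(Cn^2).$$
Chebyshev's inequality gives $\mathbb P(Y_n>\lambda)\le1/(2n^2)$. These probabilities sum to less than one, so a single table $(u_i)$ works for all n. Increasing β only reduces the leak. Lemma 13 completes the proof. ∎

### A.5. Proof of Theorem 3

**(i)** With $\eta=1/\log N$ in Lemma 10, we have $D=N^{o(1)}$. Lemma 9 gives
$$TLH\,\mathcal E(\delta)\le T\beta^{(h-1)/2}N^{o(1)}=o(N).$$
Apply Lemma 11.

**(ii)** Use the form (1), with $x^T=\omega$. Put $\ell=\lceil2N^{\varepsilon/4}n/\sqrt T\rceil$, and divide the grid into $\lceil n/\ell\rceil^2\le T$ rectangular tiles with sides at most ℓ. Process one tile at each step, with noise level $1/N$.

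Give tokens outside the current tile the key 0. Inside it, use unit keys and queries as in Section A.4. A first-moment choice of these keys makes the average leak over the tile at most
$$\lambda=\ell^2/R_h(\beta)+Ne^{-\beta}=O(N^{-\varepsilon/2}).$$
Here we used $\beta\ge N^{2\varepsilon/(h-1)}$, which follows from $T\le N$.

A token whose window lies inside the tile reads that window as in (10), with $b=\log N$. It outputs Φ of the result, padded with zeros. The other tokens of the tile output zero, and tokens outside the tile keep their state.

Before and after its own step, a token accumulates noise of mean square $O(1/N)$. Tokens whose windows cross a tile boundary form a fraction $O(1/\ell+1/n)$ of the grid. By (3) and (10), the squared error is
$$O\big(1/N+1/\ell+1/n+b^{-2}+b^2\lambda\big)=o(1).\qquad∎$$

### A.6. Proof of Theorem 4

**(i)** Fix an integer $\ell\ge2$, and divide the grid into rectangles with sides between ℓ and $2\ell$. Define a second sampler in which each token uses the tokenwise functions of a fixed corner of its rectangle. Its law $\bar Q$ is invariant under permutations within rectangles.

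Put $d=3\ell/n$. At a common input, let $e_l$ be the largest difference between the attention outputs of the two networks in the first l layers. Lemma 4 gives $e_l\le3\beta\Lambda(d+e_{l-1})$. The two means therefore differ by at most $\Lambda(4\beta\Lambda)^Ld$ at each token. The chain rule for relative entropy gives
$$\mathrm{KL}(Q_n\|\bar Q)\le\tfrac12NS\Lambda^2(4\beta\Lambda)^{2L}d^2=o(N).\tag{11}$$

Fix b. Apply $\chi_b$ to each token and round the result, within $1/b$, to an alphabet of $k=k(b,c)$ points. Let $Q'$ and $\bar Q'$ be the resulting laws. Let m list the empirical distributions of the rectangles, so that
$$\operatorname{Ent}(m)\le\zeta_\ell N,\qquad\zeta_\ell=k\log(4\ell^2+1)/\ell^2.$$
Let $\pi_m$ draw each token independently from the empirical distribution of its rectangle.

Given m, the law $\bar Q'$ is uniform on the arrays with that list. The law $\pi_m$ is constant on these arrays, and gives them total mass at least $e^{-\zeta_\ell N}$ by Lemma 3(c). Data processing, the chain rule and (11) yield
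$$\mathbb E\,\mathrm{KL}(Q'_m\|\pi_m)\le\mathrm{KL}(Q'\|\bar Q')+\zeta_\ell N\le(\zeta_\ell+o(1))N.$$
For large ℓ, Lemma 11 and (3) now give
$$W(P_n,Q_n)\ge\tau_n-C_K(\zeta_\ell+o(1))^{1/8}-(\sqrt K+1)/b.$$
Let n, then ℓ, then b tend to infinity.

**(ii)** The first step writes each token's index into auxiliary channels. Encode i by $\lceil\log_2N\rceil$ signs, and use one head per sign in each layer. For a sign $d_i$, the number $z_0=d_i/n$ is a 2-Lipschitz function of $i/n$.

Give token j the scalar key and value $c_j=\cos(2\pi j_1/n)$. A scalar query $s/\beta$ returns
$$\psi(s)=\frac{\sum_jc_je^{sc_j}}{\sum_je^{sc_j}}.$$
For $n\ge3$ and $|s|\le1$, the derivative $\psi'(s)$ is a tilted variance and is at least $e^{-2}/2$. Thus s can be recovered by an $O(1)$-Lipschitz map: clip the output to $\psi([-1,1])$ and invert ψ.

Let $g=n^{1/L}\le\beta$. In layer l, query $gz_{l-1}/\beta$ and recover $z_l=gz_{l-1}$. All these numbers lie in $[-1,1]$, and $z_L=d_i$. The step outputs these signs together with the initial Gaussian $\omega_i$, and adds noise of level $1/\log N$.

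With probability $1-o(1)$, no sign is flipped anywhere. In the second step, each token decodes its index from its own state, using a default index if the code is invalid. It then applies the maps of the one-step sampler given by Theorem 2(ii) for (1). These maps now depend on i only through the state, so the whole sampler is interpolated.

The means in the second step are bounded, so decoding failures add error $o(1)$. The noise added to ω also contributes $o(1)$.

**(iii)** Put $\phi_i=2\pi i/n$ and
$$p_i=(\cos\phi_{i,1},\ \sin\phi_{i,1},\ \cos\phi_{i,2},\ \sin\phi_{i,2}).$$
Let $p_i^\perp$ be obtained by rotating both coordinate pairs through $\pi/2$. Use the frozen key $(p_j,p_j)$ and the frozen query $(p_i,p_i^\perp)$.

Multiply the key by $\rho n$, where ρ is a constant. For offset a, multiply the four coordinate pairs of the query by
$$\rho n\cos\phi_{a,1},\quad\rho n\cos\phi_{a,2},\quad\rho n\sin\phi_{a,1},\quad\rho n\sin\phi_{a,2}.$$
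The resulting logits are
$$z_{i,a}(j)=\rho^2n^2\sum_{r=1}^2\cos\frac{2\pi(j_r-i_r-a_r)}n.$$
For $|d|\le n/2$ we have $1-\cos(2\pi d/n)\ge8d^2/n^2$. Every leak is therefore at most
$$\sum_{d\in\mathbb Z^2\setminus\{0\}}e^{-8\rho^2|d|^2}.$$
This bound does not depend on n and tends to zero as ρ grows. Choose b and then ρ in Lemma 13. ∎
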